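# An Elementary Proof of the Regularized S-Lemma and of the Necessity of Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Huy and Li proved two results about a feasible quadratic inequality $g(x)\le 0$ on $\mathbb R^n$. If $g$ is not identically zero, then the S-lemma holds for every quadratic objective exactly when the Slater condition holds. With or without that condition, a regularized S-lemma holds. We give short proofs of both results that do not assume the S-lemma, Finsler's theorem, a separation theorem or the convexity of a joint range. Under the Slater condition, we adapt a ratio inequality of Krein and Šmul'jan to nonhomogeneous functions, using the two roots of a quadratic in one variable. When the condition fails, we complete squares. This gives an explicit multiplier of order $1/\epsilon$, where $\epsilon$ is the regularization parameter, and this order cannot be improved in general.

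**Key Words.** S-lemma, regularized S-lemma, Slater's condition, nonconvex quadratic optimization, elementary proof.

**AMS subject classification.** 90C20, 90C26, 90C46.

## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R$ be quadratic functions. Yakubovich's S-lemma [11] is the equivalence

$$[g(x)\le 0\Rightarrow f(x)\ge 0]\iff(\exists\lambda\ge0)(\forall x\in\mathbb R^n)\ \ f(x)+\lambda g(x)\ge0, \tag{1}$$

which is valid under the Slater condition that $g(x_0)<0$ for some $x_0$. Its role in control and optimization is surveyed in [7]. Jeyakumar, Huy and Li [5] determined what happens without this condition, assuming that $g(x)\le0$ has a solution. They showed that, for $g\not\equiv0$, (1) holds for all $f$ only if the Slater condition holds. They also showed that the left side of (1) is always equivalent to

$$(\forall\epsilon>0)(\exists\lambda_\epsilon\ge0)(\forall x\in\mathbb R^n)\ \ f(x)+\lambda_\epsilon g(x)+\epsilon(\|x\|^2+1)\ge0. \tag{2}$$

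In this paper, we prove both results, including the S-lemma itself, from first principles.

The proof of (2) in [5] uses convexity theorems of Brickman and Martínez-Legaz, separation, and a case analysis showing that the implication in (1) survives homogenization. The simplest proof known to us is that of Xia, Wang and Sheu [10, Section 2]. They treat the case without a Slater point by means of a slack variable, a homogenized null-space condition and Finsler's theorem. The remaining case is the S-lemma, which needs its own proof. Known proofs of the S-lemma use joint-range convexity, semidefinite relaxation or Yuan's lemma (see [7]), dual cone calculus [3], or a topological minimax theorem [9]. A reduction to lines, as used below, also appears in the convexity proof of [4].

Our method of proof has two steps.

- **If a Slater point exists,** the multiplier is the infimum of $f/(-g)$ over the Slater points. It works because an affine function that is nonnegative at the ends of an interval is nonnegative between them.
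- **If no Slater point exists,** $g$ is a sum of squares of affine coordinates, and both the failure of (1) and the validity of (2) follow by completing squares.

The first step has a classical source. For Hermitian forms, the inequality between ratios and the choice of an extremal ratio as multiplier go back to Krein and Šmul'jan [6]; see [1] and [2, Section 3]. Working with the two roots of a form along a line is also the basic step in the rank-one decomposition of Sturm and Zhang [8]. The division into two cases is that of [10]. Our contribution is to prove the ratio inequality directly for nonhomogeneous functions, so that no separate homogenization argument is needed, and to replace Finsler's theorem in the second case by an explicit identity. The only matrix theorem used is the diagonalization of a quadratic form.

The paper is organized as follows. Section 2 fixes notation and records the form of $g$ when the Slater condition fails. Section 3 proves the S-lemma, its characterization and the corresponding duality theorem. Section 4 proves the regularized S-lemma and deduces the global optimality conditions of [5]. Theorems 3.1, 3.2, 4.1 and 4.2 carry the same numbers as in [5].

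## 2 Preliminaries

A quadratic function is a real polynomial of degree at most two. We write

$$f(x)=x^TAx+a^Tx+\alpha,\qquad g(x)=x^TBx+b^Tx+\beta,$$

with $A$ and $B$ symmetric, and $[g\le0]:=\{x\in\mathbb R^n: g(x)\le0\}$. The cone of positive semidefinite $n\times n$ matrices is $S^n_+$, and $d(M,S^n_+)$ is the distance from $M$ to this cone in the Frobenius norm.

The conjugate of a function $h$ is $h^*(u):=\sup_x\{u^Tx-h(x)\}$, and its epigraph is $\operatorname{epi}h^*:=\{(u,\gamma):h^*(u)\le\gamma\}$. Put

$$K:=\bigcup_{\lambda\ge0}\operatorname{epi}(\lambda g)^*.$$

We identify $(u,\gamma)\in\mathbb R^{n+1}$ with the affine function $\ell(x)=\gamma-u^Tx$. The definitions then read

$$\ell\in K\iff(\exists\lambda\ge0)(\forall x\in\mathbb R^n)\ \ \ell(x)+\lambda g(x)\ge0. \tag{3}$$

The following fact is standard (compare [10, Proposition 1]).

**Lemma 2.1** *Let $g$ be a quadratic function with $[g\le0]\ne\emptyset$ for which the Slater condition fails. Then there are an invertible affine change of coordinates $x\mapsto(\xi_1,\dots,\xi_n)$ and an integer $0\le r\le n$ such that*

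$$g=\xi_1^2+\dots+\xi_r^2.$$

**Proof.** We have $g\ge0$ everywhere and $g(z)=0$ for some $z$. Hence $\nabla g(z)=0$, so $g(x)=(x-z)^TB(x-z)$ and $B\in S^n_+$. Write $B=T^T\operatorname{diag}(I_r,0)\,T$ with $T$ invertible, and take $\xi=T(x-z)$. $\square$

## 3 S-Lemma and Necessity of Slater's Condition

In this section, we prove the S-lemma and then show that its hypothesis cannot be weakened. We begin with a nonhomogeneous form of the Krein–Šmul'jan inequality.

**Lemma 3.1** *Let $f,g$ be quadratic functions with $f\ge0$ on $[g\le0]$. If $g(x)<0<g(y)$, then*

$$g(y)f(x)-f(y)g(x)\ge0.$$

**Proof.** Put $v=x-y$. For $s\ne0$, define

$$F(s):=s^2f(y+v/s)=f(y)\,s^2+(\nabla f(y)^Tv)\,s+v^TAv,$$

$$G(s):=s^2g(y+v/s)=g(y)\,s^2+(\nabla g(y)^Tv)\,s+v^TBv,$$

and extend $F$ and $G$ to $s=0$ as polynomials. Since $g(y)>0$ and $G(1)=g(x)<0$, the polynomial $G$ has roots $s_1<1<s_2$, and $G\le0$ on $[s_1,s_2]$. By hypothesis, $F\ge0$ at every nonzero point of this interval, and hence on all of it by continuity.

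The function $g(y)F-f(y)G$ is affine, because the terms in $s^2$ cancel. It is nonnegative at $s_1$ and $s_2$, where $G$ vanishes. So it is nonnegative at $s=1$, which is the assertion. $\square$

**Proposition 3.1** *(S-lemma) Let $f,g$ be quadratic functions, and let $g$ satisfy the Slater condition. Then (1) holds.*

**Proof.** The implication from right to left is immediate. Suppose that $f\ge0$ on $[g\le0]$, and set

$$\lambda:=\inf\left\{\frac{f(x)}{-g(x)}:\ g(x)<0\right\}.$$

The set is nonempty and consists of nonnegative numbers, so $0\le\lambda<\infty$.

The inequality $f(y)+\lambda g(y)\ge0$ holds by the definition of $\lambda$ if $g(y)<0$, and by hypothesis if $g(y)=0$. If $g(y)>0$, then Lemma 3.1 gives

$$\frac{f(x)}{-g(x)}\ge-\frac{f(y)}{g(y)}\qquad\text{whenever } g(x)<0.$$

Taking the infimum over $x$ yields $\lambda\ge-f(y)/g(y)$, as required. $\square$

**Theorem 3.1** *(Characterization of S-lemma) Let $g\not\equiv0$ be a quadratic function with $[g\le0]\ne\emptyset$. Then the following are equivalent:*

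(i) *The equivalence (1) holds for every quadratic function $f$.*

(ii) *The set $K=\bigcup_{\lambda\ge0}\operatorname{epi}(\lambda g)^*$ is closed in $\mathbb R^{n+1}$.*

(iii) *The function $g$ satisfies the Slater condition.*

**Proof.** [(i) ⇒ (ii)] By (i) and (3), $K$ consists of the affine functions that are nonnegative on $[g\le0]$. It is therefore an intersection of closed half-spaces.

[(ii) ⇒ (iii)] Suppose that (iii) fails, and take the coordinates of Lemma 2.1. Here $r\ge1$, since $g\not\equiv0$. For every $t>0$,

$$\xi_1+t+\frac{g}{4t}\ \ge\ \frac{(\xi_1+2t)^2}{4t}\ \ge\ 0,$$

so the affine function $\xi_1+t$ lies in $K$ by (3). Its limit $\xi_1$ as $t\downarrow0$ does not lie in $K$. Indeed, for any $\lambda\ge0$, the function $\xi_1+\lambda g$ takes the value $-\tau+\lambda\tau^2$ at $\xi=(-\tau,0,\dots,0)$, and this is negative for small $\tau>0$. Thus $K$ is not closed.

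[(iii) ⇒ (i)] This is Proposition 3.1. $\square$

The characterization of Lagrangian duality follows as in [5].

**Theorem 3.2** *Let $g\not\equiv0$ be a quadratic function. Then the following are equivalent:*

(i) *For every quadratic function $f$, there is $\lambda\ge0$ such that*

$$\inf\{f(x):g(x)\le0\}=\inf_{x\in\mathbb R^n}\{f(x)+\lambda g(x)\}.$$

(ii) *The function $g$ satisfies the Slater condition.*

**Proof.** [(i) ⇒ (ii)] The right side is never $+\infty$, so $[g\le0]\ne\emptyset$. Moreover, (i) implies (1) for every $f$, so Theorem 3.1 applies.

[(ii) ⇒ (i)] Let $p<+\infty$ be the left side. The right side is at most $p$ for every $\lambda\ge0$, which settles the case $p=-\infty$. If $p$ is finite, apply Proposition 3.1 to $f-p$. $\square$

The next example, taken from [5], shows how large the multiplier in (2) may have to be.

**Example 3.1** Let $n=1$, $f(x)=-2x$ and $g(x)=x^2$, so that $f\ge0$ on $[g\le0]=\{0\}$. For $\lambda\ge0$ and $\epsilon>0$,

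$$f(x)+\lambda g(x)+\epsilon(x^2+1)=(\lambda+\epsilon)x^2-2x+\epsilon.$$

By the discriminant test, this is nonnegative on $\mathbb R$ if and only if $\lambda\ge1/\epsilon-\epsilon$.

## 4 Regularized S-Lemma and Global Optimality

In this section, we prove (2) and show that growth of order $1/\epsilon$ always suffices.

**Theorem 4.1** *(Regularized S-lemma) Let $f,g$ be quadratic functions with $[g\le0]\ne\emptyset$. Then the following are equivalent:*

(i) $g(x)\le0\Rightarrow f(x)\ge0$.

(ii) $(\forall\epsilon>0)(\exists\lambda_\epsilon\ge0)(\forall x\in\mathbb R^n)\ \ f(x)+\lambda_\epsilon g(x)+\epsilon(\|x\|^2+1)\ge0$.

*When they hold, $\lambda_\epsilon$ can be taken independent of $\epsilon$ if the Slater condition holds. Otherwise, it can be taken equal to $L/(4\epsilon)$, where $L>0$ depends only on $f$ and $g$.*

**Proof.** [(ii) ⇒ (i)] If $g(x)\le0$, then $f(x)\ge-\epsilon(\|x\|^2+1)$ for every $\epsilon>0$, so $f(x)\ge0$.

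[(i) ⇒ (ii)] If the Slater condition holds, use the multiplier of Proposition 3.1. Otherwise, take the coordinates of Lemma 2.1 and expand $f$ as a polynomial in $\xi$. Grouping the monomials that contain one of $\xi_1,\dots,\xi_r$ gives

$$f=f_0+\sum_{i=1}^r\xi_i\ell_i,$$

where each $\ell_i$ is affine and $f_0$ is the value of $f$ at the point with coordinates $(0,\dots,0,\xi_{r+1},\dots,\xi_n)$. Since $g$ vanishes at that point, $f_0\ge0$.

As the $\ell_i$ are affine in $x$, the Cauchy–Schwarz inequality gives $L>0$ with $\sum_i\ell_i(x)^2\le L(\|x\|^2+1)$ for all $x$. With $\lambda=L/(4\epsilon)$, we obtain

$$f+\lambda g+\epsilon(\|x\|^2+1)\ \ge\ f+\lambda g+\frac1{4\lambda}\sum_{i=1}^r\ell_i^2\ =\ f_0+\lambda\sum_{i=1}^r\Big(\xi_i+\frac{\ell_i}{2\lambda}\Big)^2\ \ge\ 0.\qquad\square$$

In Example 3.1, the proof gives $\ell_1=-2$, $L=4$ and $\lambda_\epsilon=1/\epsilon$. For $\epsilon\le1$, this exceeds the least admissible multiplier by only $\epsilon$.

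Finally, consider the problem

$$(QP)\qquad\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad g(x)\le0,$$

where $f$ and $g$ are quadratic. The optimality conditions below are obtained in [5] from a theorem of Borwein on $\epsilon$-subdifferentials. The standard device of adding a quadratic penalty is enough.

**Theorem 4.2** *(Global optimality) For (QP), let $\bar x\in[g\le0]$. Then the following are equivalent:*

(i) *The point $\bar x$ is a global minimizer of (QP).*

(ii) *There are sequences $x_k\in\mathbb R^n$ and $\lambda_k\ge0$ such that*

$$x_k\to\bar x,\quad\lambda_kg(x_k)\to0,\quad\nabla(f+\lambda_kg)(x_k)\to0,\quad d(A+\lambda_kB,S^n_+)\to0.$$

**Proof.** [(i) ⇒ (ii)] Theorem 4.1, applied to $f-f(\bar x)$ with $\epsilon=1/k$, gives $\lambda_k\ge0$ such that

$$h_k(x):=f(x)-f(\bar x)+\lambda_kg(x)+\tfrac1k(\|x\|^2+1)\ge0\qquad\text{for all }x.$$

The quadratic part of $h_k$ is then positive semidefinite, so $d(A+\lambda_kB,S^n_+)\le\sqrt n/k$. Let $x_k$ minimize the coercive function $h_k(x)+\|x-\bar x\|^2$. Then

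$$h_k(x_k)+\|x_k-\bar x\|^2\le h_k(\bar x)\le\tfrac1k(\|\bar x\|^2+1).$$

Hence $x_k\to\bar x$, $h_k(x_k)\to0$ and $\nabla h_k(x_k)=-2(x_k-\bar x)\to0$. By the definition of $h_k$, it follows that $\lambda_kg(x_k)\to0$ and $\nabla(f+\lambda_kg)(x_k)\to0$.

[(ii) ⇒ (i)] Put $q_k=f+\lambda_kg$ and $d_k=d(A+\lambda_kB,S^n_+)$. If $g(x)\le0$, then Taylor's formula gives

$$f(x)\ge q_k(x)\ge q_k(x_k)+\nabla q_k(x_k)^T(x-x_k)-d_k\|x-x_k\|^2.$$

The right side tends to $f(\bar x)$, so $f(x)\ge f(\bar x)$. $\square$
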